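# How Many Prediction Rules Can One Imputation Evaluate? Sharp Limits in Semi-Supervised Settings under Stratified Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised studies, a prediction rule can be evaluated by imputing the missing labels and scoring the rule on the completed data. Gronsbell, Liu, Tian and Cai made this approach robust to misspecification with an augmentation step that is repeated for each rule. We ask whether the step can be done once, so that one completed data set serves a whole family of rules. With $n$ labels and no model for the outcome, we show that the minimax mean squared error for the worst of $M$ rules has order $\min\{1,\log(e+M/n)/n\}$. When the outcome probabilities are bounded away from zero and one, a single imputation reproduces all the rule-specific augmented estimators to first order if $M=o(n)$, and this range cannot be enlarged. For $n\ll M=e^{o(n)}$, the worst-case error is inflated by the asymptotically exact factor $2\log(M/n)$. For the family of all linear rules in $p$ Gaussian covariates, root-$n$ evaluation from one imputation has a sharp threshold at $p=2\log n/\log\log n$.

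## 1 Introduction

In electronic health record (EHR) research, covariates are recorded for a large cohort, while the phenotype is known only for a small set of reviewed charts. Gronsbell et al. (2020) showed how to estimate the Brier score and overall misclassification rate (OMR) of a prediction rule when these charts are selected by stratified sampling. They impute a probability for each subject and then augment the imputations so that the estimator is consistent even if the imputation model is wrong. As in targeted likelihood estimation (van der Laan and Rubin, 2006), the augmentation depends on the target. A new coefficient vector, cut-off or metric requires new imputations and renewed access to the labels.

It would be convenient to store one column of imputed probabilities and let later users evaluate their own rules against it. Unbiased weighted estimators exist for every rule, so the labels contain the necessary information. The question is how much of it a single column of probabilities can carry.

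The dangers of reusing imputations are well known (Meng, 1994). Survey statisticians have calibrated imputations to a fixed set of targets (Kim and Rao, 2012), and have argued informally that mass imputation lacks the degrees of freedom to serve every analysis (Houbiers, 2004). The closest theory is that of Bickel and Ritov (2003). They showed that a rate-optimal density estimator cannot give efficient plug-in estimates of all bounded linear functionals, but can do so for classes such as the indicators of quadrants. Later universal plug-in methods (Qiu et al., 2021; Cho et al., 2024) work in fixed dimension under regularity conditions on the targets. For growing families, minimum distance estimation (Yatracos, 1985) and multiaccuracy (Hébert-Johnson et al., 2018; Kim et al., 2022) rely on uniform convergence. This gives squared error of order $\log M/n$ for $M$ rules and $p/n$ for linear rules, so the root-$n$ guarantee is lost as soon as $M$ or $p$ diverges. To our knowledge, it has not been determined when such a loss is necessary.

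This paper answers that question for finite families and for linear rules in Gaussian covariates. One imputation based on $n$ labels can serve any $O(n)$ rules at the root-$n$ rate, and in general no more. We give the minimax rate for every $M$ and $n$, the range in which reuse is free to first order, and the exact constant beyond it. For linear rules, the uniform convergence bound is too pessimistic by a factor of order $p$ below the dimension $2\log n/\log\log n$. Above that dimension, every imputation has a bias of larger order than $n^{-1/2}$ for some rule and some outcome distribution. In this range a rule-specific step, such as that of Gronsbell et al., is unavoidable for imputation-based root-$n$ evaluation.

Section 2 formulates the problem, Section 3 constructs the imputations, and Section 4 states the results. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Preliminaries

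### 2.1 Data Structure

Let $y\in\{0,1\}$ be the outcome and $u=(x,\mathcal S)$, where $x$ is the covariate vector and $\mathcal S\in\{1,\dots,S\}$ is the stratum. Write $\rho_s=\Pr(\mathcal S=s)>0$ and $m(u)=\Pr(y=1\mid u)$. No model or smoothness is assumed for $m$. We treat the law $Q$ of $u$ as known from the unlabeled data. Remark 3 considers a finite cohort.

The labeled data $\mathscr L$ consist of $n_s$ independent observations of $(y,u)$ from each stratum $s$, with $n=\sum_s n_s$. Define

$$
w=\frac{n\rho_{\mathcal S}}{n_{\mathcal S}},\qquad Pf=\mathrm E f(y,u),\qquad \widehat Pf=\frac1n\sum_{i=1}^n w_if(y_i,u_i),\qquad V_n=\sum_{s=1}^S\frac{\rho_s^2}{n_s}.
$$

Thus $\widehat P$ is a probability measure, it is unbiased for $P$, and $Pw=nV_n\ge1$. Data-dependent functions are held fixed under $P$.

### 2.2 Problem Set-Up

A prediction rule is a function $\mathcal Y(u)\in[0,1]$. Its error $\mathrm E(y-\mathcal Y)^2$ is the Brier score, which is the OMR when $\mathcal Y$ is binary. We identify the rule with $h=1-2\mathcal Y\in[-1,1]$, so that

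$$
\mathrm E(y-\mathcal Y)^2=P(hm)+P\mathcal Y^2 .
$$

An *imputation* is a function $\widetilde m(u)\in[0,1]$ computed from $\mathscr L$ and $Q$, possibly with randomization. Scoring the rule on the imputed data replaces $m$ by $\widetilde m$, with estimation error $P\{h(\widetilde m-m)\}$.

The imputer knows a family $H$ of rules, but not which member will be evaluated. For $0\le\kappa\le1/4$, define the minimax risk and bias

$$
R_n^\kappa(H,Q)=\inf_{\widetilde m}\ \sup_{\kappa\le m\le1-\kappa}\ \sup_{h\in H}\ \mathrm E\big[P\{h(\widetilde m-m)\}\big]^2,
$$

$$
B_n(H,Q)=\inf_{\widetilde m}\ \sup_{1/4\le m\le3/4}\ \sup_{h\in H}\ \big|\mathrm E\,P\{h(\widetilde m-m)\}\big| .
$$

Clearly $B_n^2\le R_n^\kappa\le R_n^0$. The supremum over $h$ is outside the expectation, so these quantities concern a user who evaluates one rule chosen independently of $\mathscr L$. The rule may be related to $m$, as a rule trained elsewhere would be. We write $R_n^\kappa(M)$ and $B_n(M)$ for the suprema over all families of at most $M$ rules and all $Q$ with the given stratum probabilities.

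The benchmark is the rule-specific estimator $Ph/2+\widehat P\{h(y-1/2)\}$ of $P(hm)$. It is unbiased, and its variance is at most $V_n/4$, with equality for binary rules when $m=1/2$.

## 3 Estimation Procedure

We describe the procedure for a finite family $H$.

### 3.1 Step 1: Rule-specific targets

Let $a(u)\in[0,1]$ be an initial imputation that is independent of the labels used in this step. For each rule, compute the augmented weighted estimator (Robins et al., 1994)

$$
\widehat\mu(h)=P(ha)+\widehat P\{h(y-a)\}. \tag{1}
$$

It is unbiased for $P(hm)$ whatever $a$ is. If $a$ is consistent for $m$, its influence function is $h(y-m)$. This is also the influence function of the estimator of Gronsbell et al. for a fixed rule under a correct imputation model.

### 3.2 Step 2: Joint augmentation

The numbers $\widehat\mu(h)$ need not be generated by any single imputation. We take the closest one,

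$$
\widetilde m\in\operatorname*{argmin}_{0\le m'\le1}\ \max_{h\in H}\ |P(hm')-\widehat\mu(h)|, \tag{2}
$$

breaking ties by the smallest $L^2(Q)$ norm. The minimum is attained by weak compactness, and (2) is a linear program when $Q$ has finite support. We call $\widetilde m$ the *one-pass imputation*.

If $m$ approaches zero or one, there is little room to adjust the imputations, and we use an *iterated imputation*. Within stratum $s$, form disjoint blocks of labeled subjects of sizes $1,2,4,\dots,2^J$, with $J$ as large as possible. Start from $a=1/2$. For each block in turn, apply (1) and (2) with the law of that stratum and the empirical law of the block, and use the result as the next $a$. The last result is the imputation for stratum $s$.

## 4 Asymptotic Analysis

Let $H_p$ be the family of linear classifiers $\mathcal Y=I(\theta_0+\theta^{\mathsf T}x>0)$ with $x\in\mathbb R^p$. The first condition below is assumed throughout. The second concerns only $H_p$.

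**Condition 1.** The number of strata and the $\rho_s$ are fixed, and $w\le\bar w$ for a constant $\bar w$.

**Condition 2.** For some fixed $\gamma\in(0,1)$, either (A) $p\le(1-\gamma)\log n/\log\log n$, or (B) $x$ is nondegenerate Gaussian and $p\le(2-\gamma)\log n/\log\log n$.

The strata may depend on $x$ in any way. Positive constants $c$ and $C$ depend only on the constants in these conditions.

### 4.1 Finite Families of Rules

**Theorem 1.** *For all $n$ and $M$,*

$$
c\min\Big\{1,\frac{\log(e+M/n)}n\Big\}\le R_n^0(M)\le C\min\Big\{1,\frac{\log(e+M/n)}n\Big\}.
$$

*The iterated imputation attains the upper bound.*

When $m$ stays away from the boundary, the cost of reuse can be described more precisely.

**Theorem 2.** *Fix $0<\kappa\le1/4$ and let $n\to\infty$.*

*(i) If $M=o(n)$, the one-pass imputation satisfies*

$$
\mathrm E\max_{h\in H}\{P(h\widetilde m)-\widehat\mu(h)\}^2=o(n^{-1}),
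$$

*uniformly over $Q$, $a$, $|H|\le M$ and $\kappa\le m\le1-\kappa$.*

*(ii) If $\liminf M/n>0$, then $\liminf n^{1/2}B_n(M)>0$.*

*(iii) If $M/n\to\infty$ and $\log M=o(n)$, then*

$$
R_n^\kappa(M)=\{1+o(1)\}\;2\log(M/n)\;\frac{V_n}4 ,
$$

*and the one-pass imputation with $a=1/2$ attains this value.*

The upper bounds are proved in Appendices A and B and the lower bounds in Appendix C. The lower bounds use only binary rules.

**Remark 1.** Under (i), any asymptotic confidence interval based on (1) may be centered at the imputed estimate instead. Since (1) is unbiased, (ii) shows that the range $M=o(n)$ cannot be enlarged by any method. Part (i) also holds if $a$ is cross-fitted over a fixed number of balanced, stratified folds and the targets are averaged, because the distance to a convex set is a convex function.

**Remark 2.** Bessel's inequality explains the threshold: a bounded function can have inner product of size $n^{-1/2}$ with only $O(n)$ orthonormal rules. The harder fact is that no family of rules produces an obstruction earlier. The replacement of $\log M$ by $\log(M/n)$ resembles the discrepancy theorem of Spencer (1985), which we do not use.

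**Remark 3.** Suppose that $N$ unlabeled subjects, independent of $\mathscr L$, receive values $\widetilde y_i\in[0,1]$. Set $\widetilde m(u)=N^{-1}\sum_i\mathrm E(\widetilde y_i\mid u_i=u,\mathscr L)$. The estimate from $\widetilde m$ is the conditional mean of the completed-data estimate given $\mathscr L$. By Jensen's inequality, all our lower bounds therefore apply to such files, including stochastic and multiple imputations.

The upper bound of Theorem 1 also holds for an i.i.d. cohort of any size $N$, with $n_s\ge cn$ labels drawn without replacement from each stratum. Condition on the cohort, include the subject's identifier in $u$, and let $Q$ be the empirical law, so that $m=y$. A sample with replacement can be generated from the labeled sample by first drawing the pattern of repeats. The within-stratum bound in the proof has absolute constants, and the cohort error has variance at most $1/(4N)$ about the population error.

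### 4.2 Linear Prediction Rules

For $H_p$, we run Section 3 on a smallest subfamily that approximates every member up to disagreement probability $1/n$.

**Theorem 3.** *Let $n\to\infty$ and fix $\gamma\in(0,1)$.*

*(i) Under Condition 2, $R_n^0(H_p,Q)=O(n^{-1})$, and the iterated imputation attains this rate. If also $\kappa\le m\le1-\kappa$ for a fixed $\kappa>0$, the one-pass imputation satisfies*

$$
\sup_{h\in H_p}|P(h\widetilde m)-\widehat\mu(h)|=o_p(n^{-1/2}).
$$

*(ii) If $x$ is nondegenerate Gaussian and $p\ge(2+\gamma)\log n/\log\log n$, then $n^{1/2}B_n(H_p,Q)\to\infty$.*

*(iii) If $x$ is nondegenerate Gaussian and $n^\gamma\le p\le n$, then for large $n$,*

$$
c\,p/n\le B_n(H_p,Q)^2\le R_n^0(H_p,Q)\le C\,p/n .
$$

The proof is in Appendices D and E.

**Remark 4.** Theorem 3 also holds for the Brier scores of the rules $g(\theta_0+\theta^{\mathsf T}x)$, for any continuous increasing link $g$ with limits zero and one. The upper bounds transfer because $g(z)=\int_0^1I\{g(z)>t\}\,dt$ and the estimation error is linear in $h$. The lower bounds transfer by scaling the coefficients to infinity. Below the threshold, one imputation thus serves all coefficients, links and cut-offs for both metrics.

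## 5 Discussion

The rule-specific augmentation of Gronsbell et al. can be replaced by one joint augmentation when the rules are few relative to the labels, or are linear in few covariates. The limit is $n$ for the number of rules, but only of order $\log n/\log\log n$ for the dimension. Beyond these limits the worst-case error is dominated by bias, which repeated imputation does not remove. A database that must support arbitrary linear rules in many covariates should therefore retain the labels and sampling weights.

These are worst-case results. Structure in $m$ may allow one imputation to serve larger families, and we have not studied finite-sample performance. For the least favorable covariate law, our results place the constant in the dimension threshold between 1 and 2 without determining it. We also do not give the exact rate for dimensions between the threshold and a power of $n$. Finally, the subfamily used for linear rules can have $n^{O(p)}$ members, so that construction is not computationally efficient for growing $p$.

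# Appendix

Write $\mathbb G=\widehat P-P$, $\|X\|=(\mathrm EX^2)^{1/2}$ and $z^\pm=\max(\pm z,0)$. A sample from one stratum is the special case $S=1$, $w=1$. We use the following form of Bernstein's inequality throughout.

**Lemma A1.** *Let $\mathcal A$ be a finite class of functions with $|f|\le b$. For $\lambda>0$,*

$$
\Big\|\max_{f\in\mathcal A}\big\{|\mathbb Gf|-\tfrac\lambda2e^{\lambda\bar wb}P(wf^2)\big\}^+\Big\|\le\frac{\log|\mathcal A|+3}{\lambda n}. \tag{3}
$$

*Consequently, for $0<\eta\le1$ and $\sigma^2\ge\max_fPf^2$,*

$$
\Big\|\max_{f\in\mathcal A}\{|\mathbb Gf|-\eta P|f|\}^+\Big\|\le\frac{Cb\log(2|\mathcal A|)}{\eta n}, \tag{4}
$$

$$
\Big\|\max_{f\in\mathcal A}|\mathbb Gf|\Big\|\le C\sigma\sqrt{\frac{\log(2|\mathcal A|)}n}+\frac{Cb\log(2|\mathcal A|)}n. \tag{5}
$$

*Proof.* The inequality $e^z\le1+z+z^2e^{|z|}/2$ gives
$$\log\mathrm Ee^{\pm\lambda n\mathbb Gf}\le n\lambda^2e^{\lambda\bar wb}P(wf^2)/2.$$
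Hence $\lambda n$ times the maximum in (3) exceeds $\log(2|\mathcal A|)+z$ with probability at most $e^{-z}$, which proves (3). For (4), take $\lambda=\eta/(2\bar wb)$. For (5), take the smaller of $1/(\bar wb)$ and $\sigma^{-1}\{\log(2|\mathcal A|)/n\}^{1/2}$. ∎

## A Properties of the Joint Augmentation

Let $F$ be the convex hull of $H\cup(-H)$. For a function $v(y,u)$ with $|v|\le1$, put

$$
W(\eta,v)=\sup_{f\in F}\{|\mathbb G(vf)|-\eta P|vf|\}\ \ge0 .
$$

Take $v=y-a$, and let $\mathcal E$ be the minimum in (2). Since $\widehat\mu(f)=P(fm)+\mathbb G(vf)$,

$$
|P\{h(\widetilde m-m)\}|\le|\mathbb G(vh)|+\mathcal E,\qquad h\in H. \tag{6}
$$

The vectors $\{P(hm')\}_{h\in H}$ form a compact convex set, and $\max_{m'}P(fm')=Pf^+$. The minimax theorem therefore gives

$$
\mathcal E=\max_{f\in F}\{\widehat\mu(f)-Pf^+\}=\max_{f\in F}\{\mathbb G(vf)-\Gamma(f)\},\qquad \Gamma(f)=P\{f^+(1-y)+f^-y\}. \tag{7}
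$$

If $\kappa\le m\le1-\kappa$, then $\Gamma(f)\ge\kappa P|f|\ge\kappa P|vf|$. In that case

$$
\mathcal E\le W(\kappa,v). \tag{8}
$$

For unrestricted $m$, define

$$
\Delta(a)=\sup_{f\in F}\big[P\{f(m-a)\}-\Gamma(f)\big]\in[0,1].
$$

**Lemma A2.** *With $W=W(1/8,y-a)$, we have $\mathcal E\le W+\Delta(a)/8$ and $\Delta(\widetilde m)\le2W+\Delta(a)/4$.*

*Proof.* The function $(vf)^-$ equals $(1-a)f^-$ when $y=1$ and $af^+$ when $y=0$. Thus $P(vf)^-\le\Gamma(f)$, and

$$
P|vf|=P\{f(m-a)\}+2P(vf)^-\le\Delta(a)+3\Gamma(f).
$$

It follows that $|\mathbb G(vf)|\le W+\Delta(a)/8+\Gamma(f)$ on $F$. The first claim follows from (7). The second follows because $P\{f(m-\widetilde m)\}\le|\mathbb G(vf)|+\mathcal E$ on $F$. ∎

Let $P_s$ be the law in stratum $s$. Let $\omega_s(b)=\sup_{|v|\le1}\|W(1/8,v)\|$ for a sample of size $b$ from $P_s$. In the iteration, each block is independent of its initial imputation. Repeated use of Lemma A2, followed by (6) for the last block, gives

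$$
\max_{h\in H}\|P_s\{h(\widetilde m-m)\}\|\le2^{-J/2}+4^{-J}+\sum_{j=0}^J4^{j-J}\omega_s(2^j). \tag{9}
$$

Here $2^J>n_s/4\ge cn$. The population error is the average of the stratum errors with weights $\rho_s$.

## B Upper Bounds for Finite Families

The next lemma uses Maurey's sampling argument at several scales, an idea from the work of Bourgain (2014) and Haviv and Regev (2015) on restricted isometries. To avoid logarithmic losses, we let the sampling accuracy vary with the scale and treat the finest scale separately.

**Lemma A3.** *Fix $0<\eta\le1$. Uniformly over $P$, $|H|\le M$ and $|v|\le1$:*

*(a) $\|W(\eta,v)\|\le C\eta^{-1}\{\log(e+M/n)/n\}^{1/2}$.*

*(b) If $M=o(n)$, then $\|W(\eta,v)\|=o(n^{-1/2})$.*

*(c) If $M/n\to\infty$ and $\log M=o(n)$, then $\|W(\eta,y-1/2)\|^2\le\{1+o(1)\}V_n\log(M/n)/2$.*

*Proof.* Fix $0<\tau<1$ and $A\ge4$. Put $\tau_k=2^k\tau$ and $q_k=\lceil A(k+1)\tau_k^{-2}\rceil$ for $0\le k\le K$, where $K$ is the first index with $\tau_K\ge1$. The $q_k$ are nonincreasing.

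*Decomposition.* Each $g=vf$ with $f\in F$ is the mean of a random element of $\{\pm vh:h\in H\}$. Let $g_k$ average $q_k$ independent copies of this element, and write $\mathrm E^*$ for expectation over these draws. Put $\xi_k=(|g_k-g|-\tau_k)^+$. At every point $(y,u)$, Hoeffding's inequality gives

$$
\mathrm E^*\xi_k\le\int_{\tau_k}^\infty2e^{-q_kz^2/2}\,dz\le\tau_ke^{-A(k+1)/2},\qquad\sum_k\mathrm E^*\xi_k\le2\tau e^{-A/2}.
$$

Let $T_k(z)=\operatorname{sign}(z)(|z|-2\tau_k)^+$. For $k<K$, let $\delta_k$ be $T_k(g_k)-T_{k+1}(g_{k+1})$ truncated to $[-6\tau_k,6\tau_k]$. Let $\bar g=g_0-T_0(g_0)$, which is $g_0$ truncated to $[-2\tau,2\tau]$.

For comparison, let $g_k^\circ$ be the point of $[g-\tau_k,g+\tau_k]$ nearest to $g_k$. Then $T_k(g_k^\circ)$ lies between $0$ and $g$, is within $3\tau_k$ of $g$, and vanishes if $|g|\le\tau_k$. Hence $\delta_k^\circ=T_k(g_k^\circ)-T_{k+1}(g_{k+1}^\circ)$ satisfies

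$$
|\delta_k^\circ|\le6\tau_kI(\tau_k<|g|),\qquad\sum_k|\delta_k^\circ|\le12|g|,\qquad\sum_k\delta_k^\circ=T_0(g_0^\circ).
$$

Thresholding and truncation are 1-Lipschitz, so $|\delta_k-\delta_k^\circ|\le\xi_k+\xi_{k+1}$. Since $\mathrm E^*g_0=g$, we obtain the pointwise bounds

$$
\Big|g-\mathrm E^*\Big(\bar g+\sum_k\delta_k\Big)\Big|\le4\tau e^{-A/2},\qquad\mathrm E^*\sum_k|\delta_k|\le12|g|+4\tau e^{-A/2}. \tag{10}
$$

*Counting.* There are at most $\binom{2M+q}{q}\le e^{\ell(q)}$ averages of $q$ elements of $\{\pm vh\}$, where

$$
\ell(q)=q\log(1+2M/q)+2M\log\{1+q/(2M)\}\le Cq\,\chi(M/q),\qquad\chi(z)=\log(1+z^{1/4}).
$$

As $g$ and the draws vary, $\delta_k$ therefore ranges over a fixed class of at most $e^{2\ell(q_k)}$ functions. Let $X_k$ be the maximum in (4) for this class, with $\eta/24$ in place of $\eta$, and let $X=\sum_{k<K}X_k$. For $k<K$ we have $\tau_k^{-2}\le q_k\le2A(k+1)\tau_k^{-2}$. Also $\chi(4^kz)\le2^{k/2}\chi(z)$. Thus

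$$
\|X\|\le\frac C{\eta n}\sum_{k<K}\tau_k\ell(q_k)\le\frac{CA\chi(M\tau^2)}{\eta n\tau}\sum_{k\ge0}(k+1)2^{-k/2}\le\frac{CA\chi(M\tau^2)}{\eta n\tau}. \tag{11}
$$

By (10), simultaneously for all $g$,

$$
|\mathbb Gg|\le\mathrm E^*|\mathbb G\bar g|+\tfrac\eta2P|g|+X+C\tau e^{-A/2}. \tag{12}
$$

*Parts (a) and (b).* Take $A=4$ and use $|\mathbb G\bar g|\le4\tau$. Then

$$
\|W(\eta,v)\|\le C\tau+\frac{C\chi(M\tau^2)}{\eta n\tau}.
$$

For (a), take $\tau^2=\log(e+M/n)/n$, so that $\chi(M\tau^2)\le2\log(e+M/n)$. If this $\tau$ is at least one, use $W\le2$ instead. For (b), take $\tau=tn^{-1/2}$, let $n\to\infty$, and then let $t\to0$.

*Part (c).* Put $L=\log(M/n)$ and $\sigma^2=nV_n/4\in[1/4,\bar w/4]$. Then $P(wv^2h^2)\le\sigma^2$ for all $h\in H$. Fix a large $t$ and take

$$
\tau=t\sqrt{L/n},\qquad A=t^{1/2},\qquad\lambda=\frac{q_0}{\sigma}\sqrt{2L/n}.
$$

As $n\to\infty$, we have $q_0\sim n/(t^{3/2}L)$, $\ell(q_0)\le\{1+o(1)\}q_0L$ and $\lambda\tau\le Ct^{-1/2}$. Since $|\bar g|\le|g_0-g|+(2\tau|g|)^{1/2}$,

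$$
\mathrm E^*P(w\bar g^2)\le(1+t^{-1/4})\sigma^2/q_0+2(1+t^{1/4})\bar w\tau P|g|.
$$

Apply (3) to the at most $e^{\ell(q_0)}$ possible functions $\bar g$. This gives a variable $X'$, not depending on $g$, such that $\|X'\|\le\{1+o(1)\}\sigma\sqrt{L/(2n)}$ and

$$
\mathrm E^*|\mathbb G\bar g|\le X'+(1+Ct^{-1/4})\sigma\sqrt{L/(2n)}+Ct^{-1/4}P|g|.
$$

For large $t$, the coefficient of $P|g|$ is at most $\eta/2$. From (11) and (12),

$$
\limsup_{n\to\infty}\frac{\|W(\eta,v)\|}{\sigma\sqrt{2L/n}}\le1+Ct^{-1/4}+C\eta^{-1}t^{-1/2}+Cte^{-\sqrt t/2}.
$$

Letting $t\to\infty$ proves (c). ∎

The function $\{\log(e+M/b)/b\}^{1/2}$ at most doubles when $b$ is halved. Substituting part (a) into (9) therefore gives a convergent geometric sum. Since the estimation error never exceeds one, the upper bound of Theorem 1 follows.

Theorem 2(i) follows from (8) and part (b). The upper bound in Theorem 2(iii) follows from (6), (8) and part (c), because $\|\mathbb G\{(y-1/2)h\}\|^2\le V_n/4$.

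## C Lower Bounds for Finite Families

We apply the second moment method for mixtures (see Ingster and Suslina, 2003) directly to the bias.

**Lemma A4.** *Suppose that the labeled covariates $x_1,\dots,x_n$ are i.i.d. from the population. Let $\phi_\theta(x)\in[-1,1]$ be functions that vanish outside a common set of probability $\alpha$ and satisfy $P\phi_\theta^2=k_0$. Let $\theta,\theta'$ be independent draws from a prior $\pi$, and put $k=P(\phi_\theta\phi_{\theta'})$. For $0<\varepsilon\le1/2$ and $m_\theta=(1+\varepsilon\phi_\theta)/2$, every imputation satisfies*

$$
\sup_\theta\mathrm E_\theta P\{\phi_\theta(m_\theta-\widetilde m)\}\ge\tfrac12\Big[\varepsilon k_0-\big\{\alpha\,\mathrm E_\pi\big(|k|e^{n\varepsilon^2|k|}\big)\big\}^{1/2}\Big]. \tag{13}
$$

*Proof.* Let $\mathrm E_0$ denote expectation under $m=1/2$. The likelihood ratio is $\Lambda_\theta=\prod_i\{1+\varepsilon(2y_i-1)\phi_\theta(x_i)\}$, and $\mathrm E_0(\Lambda_\theta\Lambda_{\theta'})=(1+\varepsilon^2k)^n$. Since $|2\widetilde m-1|\le1$, the Cauchy–Schwarz inequality gives

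$$
\int\mathrm E_\theta P\{\phi_\theta(2\widetilde m-1)\}\,d\pi=\mathrm E_0P\Big\{(2\widetilde m-1)\int\Lambda_\theta\phi_\theta\,d\pi\Big\}\le\big[\alpha\,\mathrm E_\pi\{k(1+\varepsilon^2k)^n\}\big]^{1/2}.
$$

Subtract this from $P\{\phi_\theta(2m_\theta-1)\}=\varepsilon k_0$. ∎

**Theorems 1 and 2(ii).** Suppose first that $n\ge4$ and $J=\lfloor M/2\rfloor\ge64$. Let the covariates be uniform signs $z_1,\dots,z_J$ and an indicator $z_0$ with mean $\alpha$, all independent of each other and of $\mathcal S$. Use the rules $h_{j,\pm}=\pm z_0z_j+1-z_0$. The functions $\phi_j=z_0z_j$ equal $(h_{j,+}-h_{j,-})/2$, so Lemma A4 with the uniform prior gives

$$
B_n(M)\ge\frac\alpha2\big(\varepsilon-J^{-1/2}e^{n\alpha\varepsilon^2/2}\big).
$$

If $J\le16n$, take $\varepsilon=4J^{-1/2}$ and $\alpha=J/(16n)$. The bound is then at least $J^{1/2}/(16n)$. If $J>16n$, take $\alpha=1$ and $\varepsilon^2=\min[1/4,n^{-1}\log\{J/(4n)\}]\ge1/n$. The bound is then at least $\varepsilon/4$. In both cases,

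$$
B_n(M)^2\ge c\min\{1,\log(1+M/n)/n\}. \tag{14}
$$

This proves Theorem 2(ii). Taking $h=1$ and $m$ constant reduces the problem to estimating a binomial proportion, so $R_n^0(M)\ge c/n$ for all $M$ and $n$. This covers $M<128$ and $n<4$, and together with (14) it proves the lower bound of Theorem 1.

**Theorem 2(iii).** Use the rules $h_j=z_j$ for $j\le M$, again independent signs that are independent of $\mathcal S$. Fix $0<\beta<1$, put $L=\log(M/n)$, and let

$$
m_j=\frac{1+\varepsilon wz_j}2,\qquad\varepsilon^2=\frac{2(1-\beta)L}{n^2V_n}\to0 .
$$

The target $\mu=P(z_jm_j)=\varepsilon nV_n/2$ satisfies $\mu^2=(1-\beta)LV_n/2$.

Let $\Lambda_j$ be the likelihood ratio against $m=1/2$. Since $\sum_iw_i^2=n^2V_n$, under $m_j$ its logarithm has mean $\{1-\beta+o(1)\}L$ and variance $O(L)$. Thus $\Omega_j=\{\Lambda_j\le M/n\}$ has probability tending to one under $m_j$, uniformly in $j$.

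The estimates $\widetilde\mu_j=P(z_j\widetilde m)$ satisfy $\sum_j\widetilde\mu_j^2\le1$ by Bessel's inequality. Therefore

$$
\frac1M\sum_j\mathrm E_j(\widetilde\mu_j^2I_{\Omega_j})\le\frac1n\mathrm E_0\sum_j\widetilde\mu_j^2\le\frac1n .
$$

For some $j$, the root mean squared error is consequently at least $\mu\Pr_j(\Omega_j)^{1/2}-n^{-1/2}=\{1-o(1)\}\mu$. Letting $\beta\to0$ completes the proof. ∎

## D Upper Bounds for Linear Rules

The class $H_p$ has Vapnik–Chervonenkis (VC) dimension $p+1$. By Haussler (1995), under any law it has a net with disagreement probability at most $\epsilon$ and at most $e(p+2)(2e/\epsilon)^{p+1}$ members. Let $H$ be the net used by the procedure, with $\epsilon=1/n$, and let $H'$ be a smallest net with $\epsilon=(\log n)^{-3}$. Under Condition 2, $\log|H|\le C\log^2n$ and $\log|H'|\le C\log n$.

**Lemma A5.** *Under Condition 2, there is a fixed $\beta>0$ such that, for large $n$, some linear space $U$ of functions satisfies*

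$$
\dim U\le n^{1-3\beta},\qquad\sup_{h\in H_p}\inf_{f\in U}P(h-f)^2\le C(\log n)^{-1-\beta}.
$$

*Proof.* Under (A), take the span of a net with $\epsilon=(\log n)^{-1-\beta}$. Then $\log\dim U\le\{(1-\gamma)(1+\beta)+o(1)\}\log n$.

Under (B), affine invariance allows us to assume that $x\sim N(0,I_p)$. Put $R=3\sqrt{\log n}$, so that $\Pr(|x|>R)\le n^{-2}$. Let $U$ consist of the polynomials of degree at most $d=\lceil(\log n)^{3/2+\beta}\rceil$, multiplied by $I(|x|\le R)$.

After the substitution $z=R\cos t$, a $\pm1$-valued step function on $[-R,R]$ has cosine coefficients $O(1/j)$, uniformly in the location of the step. Truncating the series gives a polynomial in $z$ of degree at most $d$ with integrated squared error at most $CR/d$. For a unit vector $\theta$, the variable $z=\theta^{\mathsf T}x$ has bounded density, which gives the approximation bound. Finally, $\dim U\le\{e(1+d/p)\}^p$, and this expression increases with $p$. Hence

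$$
\log\dim U\le\{(2-\gamma)(1/2+\beta)+o(1)\}\log n .
$$

In both cases a sufficiently small $\beta$ gives the dimension bound. ∎

**Lemma A6.** *Under Condition 2, for fixed $0<\eta\le1$, the net $H$ satisfies $\sup_{|v|\le1}\|W(\eta,v)\|=o(n^{-1/2})$. Also $\omega_s(b)=o(b^{-1/2})$ uniformly for $n/\log^2n\le b\le n$. Both statements are uniform in $m$.*

*Proof.* Since $P_s\le P/\rho_s$, the approximation bounds hold within each stratum up to constants. We can therefore prove both statements together, writing $b$ for the sample size and $P$ for the relevant law.

Let $d\nu=|v|\,dP$. Let $\varphi_l$ be an orthonormal basis of $U$ in $L^2(\nu)$, and let $\Pi$ be the orthogonal projection onto $U$. Put $L=n^{1-2\beta}$ and $\Omega=\{\sum_l\varphi_l^2\le L\}$. Markov's inequality gives $\nu(\Omega^c)\le n^{-\beta}$. Define

$$
Tf=I_\Omega\Pi(I_\Omega f),\qquad\text{with kernel}\quad\mathcal K(z,z')=I_\Omega(z)I_\Omega(z')\sum_l\varphi_l(z)\varphi_l(z').
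$$

Then $0\le T\le I$ on $L^2(\nu)$ and $|Tf|\le L^{1/2}\|f\|_{L^2(\nu)}$. The identity
$$h-Th=I_{\Omega^c}h+I_\Omega(h-\Pi h)+I_\Omega\Pi(I_{\Omega^c}h)$$
and Lemma A5 show that $\int(h-Th)^2d\nu\le C(\log n)^{-1-\beta}$ for every $h\in H_p$.

For $f\in F$, we have $\mathbb G(vTf)=\int f\delta\,d\nu$, where $\delta(z')=\mathbb G\{v\mathcal K(\cdot,z')\}$. As $|f|\le1$,

$$
|\mathbb G(vTf)|\le\eta P|vf|+\int(|\delta|-\eta)^+d\nu .
$$

The function $v\mathcal K(\cdot,z')$ is bounded by $L$ and has second moment at most $L$. Thus $|\delta|\le2L$, and Bernstein's inequality gives $\Pr\{|\delta(z')|>\eta\}\le2e^{-c\eta^2b/L}$. Since $b/L\ge n^{2\beta}/\log^2n$, the last integral has norm $o(n^{-1})$. By linearity,

$$
\|W(\eta,v)\|\le\Big\|\max_{h\in H}|\mathbb G\{v(I-T)h\}|\Big\|+o(n^{-1}).
$$

Write $h=h'+(h-h')$, with $h'$ a nearest member of $H'$. The functions $v(I-T)h'$ have second moments at most $C(\log n)^{-1-\beta}$. The functions $v(I-T)(h-h')$ have second moments at most $C(\log n)^{-3}$. All are bounded by $CL^{1/2}$. Applying (5) to the two classes bounds the norm on the right by

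$$
Cb^{-1/2}\big\{(\log n)^{-\beta/2}+(\log n)^{-1/2}+(L/b)^{1/2}\log^2n\big\}=o(b^{-1/2}).\qquad∎
$$

**Theorem 3(i).** In (9), use Lemma A6 for the blocks of size at least $n/\log^2n$. For the smaller blocks, Lemma A3(a) gives $\omega_s(2^j)\le C2^{-j/2}\log n$, and their total contribution is $O(n^{-1/2}/\log^2n)$. Passing from $H$ to $H_p$ changes the estimation error by at most $2/n$. Hence $R_n^0(H_p,Q)=O(n^{-1})$.

For the second claim, (8) and Lemma A6 give $\|\mathcal E\|=o(n^{-1/2})$. If $h^*\in H$ is nearest to $h\in H_p$, then

$$
|P(h\widetilde m)-\widehat\mu(h)|\le\mathcal E+2/n+\widehat P|h-h^*| .
$$

We use the VC inequality for relative deviations (Boucheron et al., 2005, Theorem 5.1). For a class of sets with growth function $G$ and an i.i.d. sample of size $b$, with probability at least $1-\delta$ every set has empirical measure at most twice its probability plus $4\log\{4G(2b)/\delta\}/b$. Apply this within each stratum to symmetric differences of halfspaces. It gives $\sup_h\widehat P|h-h^*|=O_p(p\log n/n)=o_p(n^{-1/2})$, as required.

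**Upper bound in Theorem 3(iii).** Use the one-pass imputation with $a=1/2$. Since $m$ is feasible in (2), (6) bounds every estimation error by $2\sup_{h\in H_p}|\mathbb G(vh)|+2/n$. The functions $vh$ take the values $\pm1/2$ and have VC dimension at most $p+1$. Their uniform deviation in a sample of size $b$ has $L^2$ norm at most $C\sqrt{p/b}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Applying this in each stratum proves the bound. ∎

## E Lower Bounds for Linear Rules

Assume again that $x\sim N(0,I_p)$. An i.i.d. sample of size $n'=\lceil2n/\min_s\rho_s\rceil$ contains $n_s$ subjects from every stratum, except with probability at most $Se^{-cn}$. Given this event, the first $n_s$ subjects from each stratum have the law of $\mathscr L$. Up to an exponentially small change in bias, we may therefore apply Lemma A4 with $n'$ in place of $n$.

Take $\alpha=1$, $\theta$ uniform on the unit sphere, and $\phi_\theta(x)=\phi(\theta^{\mathsf T}x)$, where $\phi$ is a Schwartz function with $|\phi|\le1$. Since

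$$
\phi(z)=\tfrac12\int\operatorname{sign}(z-t)\,\phi'(t)\,dt,
$$

the bias for $\phi_\theta$ is at most $\frac12\int|\phi'|$ times the largest absolute bias over $H_p$. The inner product $k$ depends only on $r=\theta^{\mathsf T}\theta'$, whose density is

$$
c_p(1-r^2)^{(p-3)/2},\qquad c_p=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma\{(p-1)/2\}}\le C\sqrt p .
$$

In this section $\Gamma$ denotes the gamma function.

**Theorem 3(ii).** By restricting $\theta$ to a coordinate subspace, we may assume that $p=\lceil(2+\gamma)\log n/\log\log n\rceil$. Choose $\beta>0$ with $(2+\gamma)(1/2-\beta)>1$. Fix a smooth probability density $\zeta$ supported in $[1,2]$, and set

$$
\phi(z)=\int\cos(\lambda tz)\,\zeta(t)\,dt,\qquad\lambda=p^{1-\beta}.
$$

Then $\int|\phi'|$ does not depend on $\lambda$, and $c/\lambda\le k_0\le C/\lambda$. For standard normal variables $Z,Z'$ with correlation $r$, and $t,t'\ge1$,

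$$
0\le\mathrm E\{\cos(\lambda tZ)\cos(\lambda t'Z')\}=\tfrac12\sum_\pm e^{-\lambda^2(t^2+t'^2\pm2rtt')/2}\le e^{-\lambda^2(1-|r|)}.
$$

Using $1-r^2\le2(1-|r|)$ and Stirling's formula, we obtain

$$
\mathrm E_\pi|k|\le2c_p\int_0^\infty e^{-\lambda^2z}(2z)^{(p-3)/2}dz=\frac{\Gamma(p/2)}{\sqrt\pi}\Big(\frac{\sqrt2}\lambda\Big)^{p-1}=e^{-\{1/2-\beta+o(1)\}p\log p}.
$$

Take $\varepsilon^2=p/(n'k_0)$, which tends to zero. Since $|k|\le k_0$ and $p\log p\sim(2+\gamma)\log n$,

$$
\mathrm E_\pi\big(|k|e^{n'\varepsilon^2|k|}\big)\le e^p\,\mathrm E_\pi|k|=n^{-(2+\gamma)(1/2-\beta)+o(1)}=o(n^{-1}).
$$

On the other hand, $\varepsilon k_0=(pk_0/n')^{1/2}\ge cp^{\beta/2}n^{-1/2}$. By (13), $n^{1/2}B_n(H_p,Q)\to\infty$.

**Lower bound in Theorem 3(iii).** We match moments along a hidden direction, as in Diakonikolas et al. (2017). Let $d=\lceil2/\gamma\rceil$. Choose a nonzero, smooth, compactly supported $\phi$ with $|\phi|\le1$ and $\mathrm E\{\phi(Z)Z^l\}=0$ for $0\le l<d$. This is possible because there are only finitely many linear constraints. The Hermite expansion of $\phi$ gives $k=\sum_{l\ge d}a_l^2r^l$ with $\sum_la_l^2=k_0\le1$. Hence $|k|\le|r|^d\le r^2$.

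Take $\varepsilon^2=p/(8n')\le1/16$. For large $p$,

$$
\mathrm E_\pi\big(|k|e^{n'\varepsilon^2|k|}\big)\le C\sqrt p\int_{\mathbb R}|r|^de^{pr^2/8-(p-3)r^2/2}\,dr\le Cp^{-d/2}\le\frac Cn .
$$

Since $k_0$ is a positive constant, (13) gives $B_n(H_p,Q)\ge c\sqrt{p/n}-Cn^{-1/2}$. As $p\to\infty$, this completes the proof of Theorem 3. ∎
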